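# Almost Acyclic Queries Characterise First-order Rewritability of Normalised Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of existential rules (TGDs) is first-order rewritable if every conjunctive query has a first-order rewriting under it. We ask which queries must be examined to establish this property. We prove that a finite, constant-free set of TGDs is first-order rewritable if and only if, after the standard decomposition into single-head rules, every query whose cycles all pass through one variable is rewritable. Consequently, it suffices to examine queries whose treewidth is at most the largest number of variables in a rule head. Nothing is assumed about the rule bodies or the shape of the chase.

The result is sharp in two respects. Acyclic queries do not suffice. No computable finite family of queries suffices either, because first-order rewritability is $\Pi^0_2$-complete, already for single-head rules of arity three. For single-head rules of arity at most two, in contrast, atomic queries with answer variables do suffice.

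## 1 Introduction

Ontology-based data access answers a query against a database together with an ontology, often a set of *tuple-generating dependencies* (TGDs). The most useful ontologies for this purpose are the *first-order rewritable* ones, under which every conjunctive query (CQ) can be compiled into an ordinary database query. Examples are linear sets (Calì, Gottlob, and Lukasiewicz 2012), sticky sets (Calì, Gottlob, and Pieris 2012), and sets with acyclic rule dependencies (Baget et al. 2011). The property is undecidable, even for Datalog (Gaifman et al. 1993).

For a single query, rewritability is semi-decidable (König et al. 2015). The additional difficulty for an ontology is the quantification over all queries. In Datalog this is harmless, since a query can be rewritten atom by atom. Atomic queries also suffice when the oblivious chase always terminates (Bourhis et al. 2019). For frontier-guarded rules one can exploit tree-like models (Barceló et al. 2018). In general none of these tools applies. Rewritable ontologies can build grids, and can be far less local than the familiar classes (Ostropolski-Nalewaja et al. 2022).

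Asuncion et al. (2018) proposed a general way around this difficulty, as the foundation of their loop restricted classes. They decompose the rules into single-head form and bound the derivation trees of atomic queries, a property they call BDTDP. Their Theorem 5 asserts that BDTDP implies the bounded derivation-depth property (BDDP), and hence rewritability of all CQs. The next example shows that this implication fails.

**Example 1.** Let $\Sigma_{\mathsf{Ring}}$ consist of the following rules, for $i\in\mathbb Z_5$:

$$
\begin{aligned}
\phi_i:\ & \mathsf{right}_{i-1}(V,X),\ \mathsf{left}_{i+1}(V,Y),\ \mathsf{node}(X),\ \mathsf{node}(Y),\ \mathsf{time}(V,S),\ \mathsf{next}(S,T)\\
&\qquad\to\exists Z\ \mathsf{left}_i(X,Z),\ \mathsf{right}_i(Y,Z),\ \mathsf{node}(Z),\ \mathsf{time}(Z,T),\\
\lambda_i:\ & \mathsf{node}(X),\ \mathsf{next}(S,T)\to\exists Z\ \mathsf{left}_i(X,Z),\ \mathsf{node}(Z),\ \mathsf{time}(Z,T),\\
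\rho_i:\ & \mathsf{node}(Y),\ \mathsf{next}(S,T)\to\exists Z\ \mathsf{right}_i(Y,Z),\ \mathsf{node}(Z),\ \mathsf{time}(Z,T),\\
\nu:\ & \mathsf{next}(S,T)\to\exists Z\ \mathsf{node}(Z),\ \mathsf{time}(Z,T).
\end{aligned}
$$

An object with at most one neighbour can be created at any time. An object with two neighbours can only take over from an older object that joined them. So a closed ring of five objects exists at a late time only if it has been renewed ever since it was given in the database. The query asking for a ring is therefore not rewritable. Section 5 proves this, and also that every acyclic query is rewritable, even after decomposition into single-head rules. $\Box$

We determine what should replace atomic queries. All results concern finite sets of constant-free TGDs. Our contributions are as follows.

1. Rewritability is equivalent to a bound on *lineages*, which describe the ancestry of a single rule application (Section 3).
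2. A set is rewritable iff all *almost acyclic* queries are rewritable under its standard single-head decomposition. In particular, queries of treewidth bounded by the head size suffice for that decomposition (Section 4).
3. Acyclic queries do not suffice (Section 5).
4. For single-head rules of arity at most two, atomic queries suffice. At arity three, rewritability is $\Pi^0_2$-complete, so no computable finite test exists (Section 6). To our knowledge, only undecidability had been published.

## 2 Preliminaries

**Databases and queries.** An *instance* is a set of atoms over a finite schema. A *database* is a finite instance, and may use every predicate of the schema. A homomorphism may move any term unless we say that it fixes it. CQs have answer variables, which also account for constants in queries. A CQ is *acyclic* if it has a *join tree*: a tree on its atoms in which the atoms containing any given variable are connected.

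**TGDs and derivations.** A TGD has the form
$$\sigma:\ B(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,H(\mathbf Y,\mathbf Z),$$
where the *frontier* $\mathbf Y$ lists the variables common to body and head.

A *step* on $I$ chooses a rule and an assignment $\theta$ with $\theta(B)\subseteq I$ that sends $\mathbf Z$ to distinct terms outside $I$. It *creates* these terms and adds its *head* $\theta(H)$. A *derivation* is a finite sequence of steps. A step $s'$ is a *parent* of $s$ if $s'$ creates a frontier term of $s$. For a set $C$ of steps, $H(C)$ is the union of their heads.

For terms $\mathbf a$ of $I$, we write $I\vdash_k q(\mathbf a)$ if $q(\mathbf a)$ holds after some derivation of at most $k$ steps from $I$. We write $I\vdash q(\mathbf a)$ if there is such a $k$. By completeness of the chase, this is logical entailment. For a finite set $A$ of atoms, $I\vdash_k A$ has the same meaning, with the terms of $I$ held fixed and the other terms of $A$ read as existential variables.

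We use three elementary facts.

- **(F1)** If $I\vdash_k q(\mathbf a)$ and $f:I\to J$ is a homomorphism, then $J\vdash_k q(f(\mathbf a))$.
- **(F2)** If $I\vdash_k q(\mathbf a)$, then $W\vdash_k q(\mathbf a)$ for some $W\subseteq I$ of size bounded in terms of $\Sigma$, $q$ and $k$.
- **(F3)** If a derivation leads from $I$ to $J$, and $C$ is a set of its steps closed under parents, then the other steps form a derivation from $I\cup H(C)$ to $J$.

For (F3), observe that a term created outside $C$ cannot occur in $H(C)$.

**Bounded queries.** A CQ $q$ is *bounded* if, for some $k$, $D\vdash q(\mathbf a)$ implies $D\vdash_k q(\mathbf a)$ for all databases $D$ and tuples $\mathbf a$. By (F2), this then holds for all instances.

Boundedness is equivalent to rewritability into a union of CQs. One direction follows from (F1) and (F2), and the other by taking a derivation of $q$ from each disjunct. By the finite homomorphism preservation theorem (Rossman 2008), it is also equivalent to first-order rewritability of $q$. Thus $\Sigma$ is *first-order rewritable*, or has the BDDP, iff every CQ is bounded.

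Boundedness of a given query is semi-decidable. Indeed, it holds iff $\vdash_{k+1}$ implies $\vdash_k$ for that query and some $k$, since one can then repeatedly shorten the last $k+1$ steps of a derivation. For fixed $k$ this implication is decidable by (F2).

**The normal form.** The standard single-head decomposition $\Sigma^+$ (see Calì, Gottlob, and Pieris 2012) replaces each rule $\sigma$ by
$$B\to\exists\mathbf Z\,p_\sigma(\mathbf Y,\mathbf Z)\qquad\text{and}\qquad p_\sigma(\mathbf Y,\mathbf Z)\to\alpha\quad(\alpha\in H),$$
where $p_\sigma$ is a new *auxiliary* predicate.

A *recorded derivation* is a $\Sigma$-derivation from an instance without auxiliary atoms, in which each step also adds its *record* $\theta(p_\sigma(\mathbf Y,\mathbf Z))$.

For a database $D$ over the extended schema, obtain $D^\circ$ by replacing each auxiliary atom by the corresponding rule head. Everything derived from $D$ under $\Sigma^+$ lies in $D$ or in a recorded derivation from $D^\circ$. Conversely, each recorded step and each atom of $D^\circ$ costs boundedly many $\Sigma^+$-steps. To bound a query under $\Sigma^+$, we may therefore work with recorded derivations and disregard the atoms matched in $D$, provided that we fix the terms of $D$.

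## 3 Lineages and Backward Derivations

**Definition 1 (Lineage).** A *lineage* in a derivation is a set $L$ of steps of one of two kinds:

1. $L$ contains a step, its *root*, that creates a term and from which every member of $L$ is reached by passing to parents within $L$;
2. $L$ is a single step that creates no term and has no parent.

The set $\Sigma$ has *bounded lineages* if for every $m$ there is $k$ such that $I\vdash_k H(L)$ for every instance $I$ and every lineage $L$ of at most $m$ steps in a derivation from $I$.

The match of a general query involves many lineages, which can overlap in arbitrary ways. Shortening each one separately may destroy the overlaps. Nevertheless, the following holds.

**Theorem 1.** *A set $\Sigma$ is first-order rewritable iff it has bounded lineages.*

The proof takes place in a derivation that extends infinitely into the past.

**Lemma 1 (Backward derivation).** *If $q$ is unbounded, there are instances $U_0\supseteq U_1\supseteq\cdots$ and a tuple $\mathbf a$ occurring in all of them such that:*

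1. *$U_{t-1}$ results from $U_t$ by one step $s_t$, for each $t\ge1$;*
2. *$q(\mathbf a)$ holds in $U_0$;*
3. *$U_t\nvdash_{t-1}q(\mathbf a)$ for each $t\ge1$.*

*Proof.* There are arbitrarily long derivations that are shortest for their database and answer. Number their steps from the end. The *$t$-trace* of such a derivation consists of the match of $q$, the rules and assignments of the last $t$ steps, and the sets $N_1,\dots,N_t$ of new atoms that these steps add.

Up to renaming there are finitely many $t$-traces. König's lemma gives an infinite sequence $s_1,s_2,\dots$, together with a match of $q(\mathbf a)$, all of whose initial parts are traces. Let $U_0$ be the union of this match and of the bodies and heads of all $s_i$. Put
$$U_t=U_0\setminus(N_1\cup\dots\cup N_t).$$

Any finite part of $U_0$ lies in a $T$-trace with $T\ge t$. In a shortest derivation having this trace, an atom of the trace is present before the last $t$ steps exactly when it belongs to $U_t$. This proves item 1. It also proves item 3, since otherwise that derivation could be shortened. No step creates a term of $\mathbf a$, so these terms occur in every $U_t$. $\Box$

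*Proof of Theorem 1.* Lineages of at most $m$ steps give finitely many queries up to renaming. Hence rewritability implies bounded lineages.

Conversely, suppose that $\Sigma$ has bounded lineages and $q$ is unbounded, and apply Lemma 1. Call a term of $U_0$ a *null* if some $s_i$ creates it, and *permanent* otherwise. A null created by $s_i$ does not occur in $U_i$. Therefore

$$\text{every null occurs in only finitely many atoms of }U_0.\tag{1}$$

The instance $U_\infty=\bigcap_tU_t$ contains no nulls.

Call a finite set $A\subseteq U_0$ *light* if there is $k$ such that, for every $r$, a homomorphism fixing the permanent terms maps $A$ into an instance derived from $U_r$ in at most $k$ steps. Call a set $C$ of steps *good* if it is closed under parents and every finite subset of $U_\infty\cup H(C)$ is light. The empty set is good. Let $\mathsf{cone}(s)$ be the possibly infinite set consisting of $s$ and its ancestors.

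**Claim.** *Let $C$ be good, and let $s\notin C$ either create a term or have all its parents in $C$. Then $C\cup\mathsf{cone}(s)$ is good.*

Let $A\subseteq U_\infty\cup H(C\cup\mathsf{cone}(s))$ be finite. A path of parents from $s$ to a step outside $C$ stays outside $C$. So there is a finite set $L\subseteq\mathsf{cone}(s)\setminus C$, containing $s$ and reachable from $s$ within $L$, such that
$$A\subseteq U_\infty\cup H(C)\cup H(L).$$
Let $\mathbf o$ list the terms of $H(L)$ that are permanent or created in $C$. Let $\psi$ be $H(L)$ read as a query whose answer variables correspond to $\mathbf o$.

*Witnesses for the lineage.* Put $I_t=U_t\cup H(C)$. By (F3), the steps among $s_t,\dots,s_1$ that lie outside $C$ form a derivation from $I_t$. For all large $t$, $L$ is a lineage in this derivation, and $\mathbf o$ lists exactly the terms that $H(L)$ shares with $I_t$.

Hence $I_t\vdash_k\psi(\mathbf o)$, with $k$ independent of $t$. By (F2), there are sets $W_t\subseteq I_t$ of bounded size with $W_t\vdash_k\psi(\mathbf o)$.

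*Their common part.* By the infinite sunflower lemma, there is an infinite set of indices $t$ on which
$$W_t=K\cup P_t,$$
with $K$ fixed and the sets $P_t$ pairwise disjoint. Since $K\subseteq I_t$ for arbitrarily large $t$, we have $K\subseteq U_\infty\cup H(C)$.

Choose a finite $A'\subseteq U_\infty\cup H(C)$ that contains $K$ and $A\setminus H(L)$ and mentions every null in $\mathbf o$. Since $C$ is good, $A'$ is light, say with bound $k'$.

*Assembly.* Fix $r$. Let $f:A'\to J$ fix the permanent terms, where $J$ is derived from $U_r$ in at most $k'$ steps.

By (1), only finitely many atoms of $U_0$ contain a null of $A'$ or lie outside $U_r$. Some $P_t$ avoids all of them. This $P_t$ lies in $J$ and shares only permanent terms with $A'$. Extending $f$ by the identity on the terms of $P_t$ therefore maps $W_t$ into $J$. By (F1),
$$J\vdash_k\psi(f(\mathbf o)).$$

Every null in $H(C)$ is created in $C$, so all terms shared by $A'$ and $H(L)$ belong to $\mathbf o$. The resulting match of $\psi$ thus agrees with $f|_{A'}$ on shared terms. Together they map $A$ into an instance derived from $U_r$ in at most $k'+k$ steps, fixing the permanent terms. This proves the claim.

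Starting from the empty set, we can use the claim to cover any finite set of steps by a good set. Before adding a step that creates nothing, we add the cones of its parents.

Every atom of $U_0$ lies in $U_\infty$ or in the head of a step. So every finite subset of $U_0$ is light, including the match of $q(\mathbf a)$. This contradicts item 3 of Lemma 1. $\Box$

## 4 Almost Acyclic Queries

Ancestors can be shared, so a lineage may have large treewidth. We now show that this treewidth can be removed.

**Definition 2 (Almost acyclic query).** The *incidence graph* of a CQ joins each atom to its variables. A CQ is *almost acyclic* if no atom repeats a variable and its incidence graph becomes a forest after the deletion of at most one variable.

Such a query, over predicates of arity at most $h$, has treewidth at most $h$. To see this, use the atoms as bags and add the deleted variable to every bag.

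**Theorem 2 (Main result).** *Let $\Sigma$ be a finite set of constant-free TGDs with at most $h$ variables in each head. The following are equivalent:*

1. *$\Sigma$ is first-order rewritable.*
2. *$\Sigma^+$ is first-order rewritable.*
3. *Every CQ of treewidth at most $h$ is first-order rewritable under $\Sigma^+$.*
4. *Every almost acyclic CQ over the auxiliary predicates is first-order rewritable under $\Sigma^+$.*

The implications $2\Rightarrow3\Rightarrow4$ are immediate. The effect of normalisation on rewritability was studied by Carral et al. (2022), and we claim no novelty for $1\Rightarrow2$. We include a proof for completeness.

**Lemma 2.** *If $\Sigma$ is first-order rewritable, then so is $\Sigma^+$.*

*Proof.* Let $A$ be a finite set of atoms in the result of a recorded derivation from $I$. We show that $I\vdash_kA$, using recorded steps, with $k$ depending only on $|A|$. The induction is on the number of records in $A$. If there are none, the hypothesis applies.

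Otherwise, let $s$ be the last step that newly adds a record of $A$, and let $J$ be the instance just after $s$. Let $A_0$ be the non-auxiliary part of $A$. By the hypothesis and (F2), $A_0$ can be obtained in boundedly many steps, with the terms of $J$ fixed, from a bounded set $W\subseteq J$ of non-auxiliary atoms.

Let $A'$ consist of the body of $s$, the atoms of $W$ outside the head of $s$, and the records of $A$ other than that of $s$. This set is present before $s$, has bounded size, and has fewer records. By induction, an image of $A'$ that fixes the terms of $I$ is obtained in boundedly many steps. Repeat $s$ on this image, and then use (F1) to recover $A_0$. $\Box$

For $4\Rightarrow1$, we express each equality in a lineage by a separate cycle through the root. The idea of recovering a graph by folding such cycles comes from Stallings (1983). That key constraints can fold a simple query into one of large treewidth was observed by Barceló, Gottlob, and Pieris (2016).

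**Lemma 3.** *Condition 4 of Theorem 2 implies that $\Sigma$ has bounded lineages.*

*Proof.* Let $L$ be a lineage in a $\Sigma$-derivation from $I$, and let $\alpha_s$ be the record of $s\in L$. For a lineage of the second kind, use the atomic query on its auxiliary predicate with all variables as answer variables.

Now suppose that the root creates a term $z$. Choose a spanning tree of $L$ whose edges lead from the root towards ancestors. For each tree edge from $s$ to its parent $s'$, choose a position of $\alpha_s$ and an existential position of $\alpha_{s'}$ that hold the same term.

An *$s$-chain* is a copy of the records on the tree path from the root to $s$. Every position has its own new variable, with two exceptions. The two positions chosen for a tree edge share a variable. The position of $z$ holds a distinguished variable $Z$.

Build a query $q_L$ from chains that otherwise share only $Z$:

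- For each $s\in L$, take one $s$-chain. In its last atom, make every position at which $\alpha_s$ holds a term of $I$ an answer variable.
- For every two distinct positions, in $\alpha_s$ and $\alpha_{s'}$, that hold the same term, take a new $s$-chain and a new $s'$-chain. Identify the variables at these positions in their last atoms. Here $s=s'$ is allowed.

The term $z$ occupies just one position in the records of $L$, so no identification involves $Z$. After deleting $Z$, each component is one chain or two chains joined at one variable. Thus $q_L$ is almost acyclic. For a given size of $L$, there are finitely many such queries.

The query $q_L$ maps onto the records of $L$. So $I$ entails it under $\Sigma^+$, at the corresponding tuple of terms of $I$. By condition 4, it has a match after at most $k$ steps, where $k$ depends only on $|L|$.

The instance $I$ has no auxiliary atoms. Hence, in this short derivation, each term occupies an existential position of at most one auxiliary atom. All copies of the root record contain $Z$ at an existential position, so they are matched to the same atom. By induction along the spanning tree, all copies of any $\alpha_s$ are matched to the same atom.

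The identifications in $q_L$ now ensure that these atoms form a homomorphic image of the records of $L$. The answer variables ensure that the terms of $I$ are fixed.

Finally, replace each step that adds a $p_\sigma$-atom by the corresponding $\sigma$-step, and omit the other steps. This gives $I\vdash_kH(L)$ under $\Sigma$. $\Box$

Lemma 3 and Theorem 1 give $4\Rightarrow1$, which completes the proof of Theorem 2.

## 5 Relationship to Acyclic Queries

The one exceptional variable in Definition 2 is necessary.

**Theorem 3.** *Every acyclic CQ is first-order rewritable under $\Sigma_{\mathsf{Ring}}^+$, but neither $\Sigma_{\mathsf{Ring}}$ nor $\Sigma_{\mathsf{Ring}}^+$ is first-order rewritable.*

*Proof.* **An unbounded query.** Let $q(T)$ be
$$\exists V_0\cdots V_4\ \ \mathsf{right}_4(V_0,V_4)\wedge\bigwedge_{i=1}^4\mathsf{left}_i(V_{i-1},V_i)\wedge\bigwedge_{i=0}^4\mathsf{time}(V_i,T).$$
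Let $D_n$ contain a copy of $q(t_0)$, a $\mathsf{node}$ atom for each of its five objects, and $\mathsf{next}(t_j,t_{j+1})$ for $j<n$. Applying $\phi_0,\dots,\phi_4$ in turn takes a copy of $q(t_j)$ to a copy of $q(t_{j+1})$. So $D_n\vdash q(t_n)$.

Call $(v_0,\dots,v_4)$ a *ring* if $\mathsf{left}_{i+1}(v_i,v_{i+1})$ or $\mathsf{right}_i(v_{i+1},v_i)$ holds for each $i\in\mathbb Z_5$. In derivations from $D_n$, each such object has a unique time. The *weight* of a ring is the sum of its five time indices.

A ring that first appears at some step contains the new term $z$. Wherever $z$ occurs in the ring, both adjacent atoms have $z$ as second argument. So the step applies some $\phi_i$, and $z$ occurs only at position $i$. Replacing $z$ by the value of $V$ gives an earlier ring whose weight is smaller by one.

Thus $q(t_n)$ needs at least $5n$ steps. By Theorem 2, neither rule set is rewritable.

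**Acyclic queries.** Consider a match of an acyclic query with $m$ atoms in a recorded derivation from $D$. Call the created terms nulls. The time of a null is a term of $D$, since $\mathsf{next}$ is never derived.

*Heights.* We assign integer heights to the variables matched to nulls. Within an atom matched to the head or record of a step, the roles $X,Z,Y$ prescribe relative heights $-1,0,1$. In a $\phi_i$-step, nulls in these roles are created by rules with indices $i-1,i,i+1$ respectively. In particular, they are distinct.

Using the join tree, it suffices to check that two steps prescribe the same difference for any two nulls that they share.

The later step must apply some $\phi_i$, with these nulls in roles $X$ and $Y$. The earlier step cannot apply a $\lambda$- or $\rho$-rule. If it did, one null would be the only neighbour given to the other at creation. It would then be the value of $V$ in the later step, and hence its own neighbour, which is impossible.

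So both steps apply $\phi$-rules. The two prescribed differences lie in $[-2,2]$ and are congruent modulo 5. They are therefore equal, and the heights exist.

*Demands.* A *copy* is a pair $(z,g)$ of a null and a height. A *left demand* on $(z,g)$ asks us to rebuild the atom $\mathsf{left}_i(x,z)$ using the copy $(x,g-1)$, or using $x$ itself if it is a term of $D$. A *right demand* is defined likewise, with height $g+1$. Each query atom places at most two demands, a record placing those of its head.

A copy with both demands is *full*. Its null was created by a $\phi$-step, with values $v,x,y$ for $V,X,Y$. It places a right demand on $(x,g-1)$ if $x$ is a null, and a left demand on $(y,g+1)$ if $y$ is a null. If $v$ is a null, then so are $x$ and $y$, and both demands refer to the same copy $(v,g)$. Close the set of demands under this operation.

Say that right demands at height $g$ and left demands at height $g+1$ lie in *gap $g$*. Let $n_g$ be their number. Each demand has at most one successor, which lies in the same gap and is on an older null. So all demands lie on at most $2m$ chains, each alternating between the two heights of one gap.

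There are at most $n_{g-1}$ full copies at height $g$. Every demand of a chain except the last is on a full copy, and these copies are distinct. Hence
$$n_g\le 2m\,(2n_{g-1}+2).$$
At most $2m$ gaps are nonempty, so the number of demands is bounded in terms of $m$.

*Rebuilding.* Create all copies mentioned by the query or by a demand, oldest null first, each with the time of its original. Use $\phi_i$ for a full copy, $\lambda_i$ or $\rho_i$ for a copy with one demand, and $\nu$ otherwise. The closure of the demands supplies every required body. A copy whose record occurs in the query is rebuilt by its original rule. This gives a match, fixing the terms of $D$, in boundedly many steps. $\Box$

There are finitely many atomic queries up to renaming. So they have a common bound under the single-head set $\Sigma_{\mathsf{Ring}}^+$, which therefore satisfies BDTDP but not BDDP.

## 6 Finite Tests and the Membership Problem

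Theorem 2 involves infinitely many queries. For single-head rules, we now find the arity at which this becomes unavoidable.

### 6.1 Arity two

The *head query* of a rule is $\exists\mathbf Z\,H(\mathbf Y,\mathbf Z)$, with answer variables $\mathbf Y$. The next proof uses the forest shape of term creation, as does the locality theorem for binary theories of Ostropolski-Nalewaja et al. (2022).

**Theorem 4.** *Suppose that every rule of $\Sigma$ with an existential variable has at most one frontier variable. Then $\Sigma$ is first-order rewritable iff its head queries are. In particular, a single-head set over predicates of arity at most two is first-order rewritable iff all atomic CQs, with answer variables allowed, are.*

*Proof.* Let $k$ bound all head queries, and let $b$ bound their witnesses in (F2). We verify that lineages are bounded. This is immediate for lineages of the second kind.

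Otherwise, the root and its ancestors form a chain $s_1,\dots,s_n$, oldest first, of which the lineage $L$ is a final segment. Let $I_j=I\cup H(\{s_1,\dots,s_j\})$. Let $u_j$ be the frontier term of $s_{j+1}$, which may be absent when $j=0$. By (F3), $I_j$ entails the head query of $s_{j+1}$ at $u_j$.

Call any chain of fresh copies of heads with this entailment property *legal*. By (F1), a legal chain of length $n$ maps into an instance derived from $I$ in at most $kn$ steps, with the terms of $I$ fixed.

For $1\le j<n$, the *type* of $j$ is the set of CQs with at most $b$ atoms and at most one answer variable that hold in $I_j$ at $u_j$. There are finitely many types. The heads after $s_j$ share only $u_j$ with $I_j$.

Suppose that $1\le i<j\le n-|L|$ have the same type. Delete $s_{i+1},\dots,s_j$ and attach the remaining heads at $u_i$ instead of $u_j$. The new chain is legal. Indeed, a witness for a later head has at most $b$ atoms in $I_j$, and these map into $I_i$ with $u_j\mapsto u_i$.

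Repeating this deletion gives a legal chain that contains an image of $H(L)$ and has length bounded in terms of $|L|$. Now apply Theorem 1. $\Box$

First-order rewritability is therefore semi-decidable for these sets.

### 6.2 Arity three

**Theorem 5.** *First-order rewritability is $\Pi^0_2$-complete. Hardness holds for single-head TGDs over predicates of arity at most three.*

Membership follows because boundedness of each query is semi-decidable. For hardness we simulate string rewriting. Rules (R1)–(R3) below are modelled on the grid, pins and loop rules of Ostropolski-Nalewaja et al. (2022).

Let $\Gamma$ and $\Phi$ be disjoint finite sets of *letters* and *operators*. Let $R$ be a finite set of productions $af\Rightarrow\kappa$, where $a\in\Gamma$, $f\in\Phi$ and $\kappa$ is a nonempty word. Regard each symbol as a binary predicate, and write $\kappa(X,Y)$ for a path labelled $\kappa$. The set $\Sigma_R$ consists of:

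$$
\begin{aligned}
\text{(R1)}\ \ &\kappa(X,Y),\ \mathsf{node}(X),\ \mathsf{node}(Y)\to\exists Z\ a(X,Z),\ f(Z,Y),\ \mathsf{node}(Z)&&(af\Rightarrow\kappa\in R),\\
\text{(R2)}\ \ &\mathsf{node}(X)\to\exists Z\ a(X,Z),\ \mathsf{node}(Z)&&(a\in\Gamma),\\
\text{(R3)}\ \ &\mathsf{node}(X)\to\exists Z\ \mathsf{wild}(Z),\ \mathsf{node}(Z),\ \textstyle\bigwedge_{c\in\Gamma\cup\Phi}c(Z,Z),\\
\text{(R4)}\ \ &f(X,Z),\ \mathsf{wild}(Z),\ \mathsf{node}(Y)\to f(X,Y)&&(f\in\Phi).
\end{aligned}
$$

In a derivation from $D$, call the terms of $D$ *grounded*, and also every term created by (R1) or (R2) from a grounded value of $X$. The *stem* of a grounded term is the path of letter atoms by which it was created from a term of $D$. Its *length* is the length of its stem. Letter atoms lead from grounded terms to grounded terms, and a created grounded term has exactly one incoming letter atom.

**Lemma 4.** *If some word has arbitrarily long $R$-descendants, then $\Sigma_R$ is not first-order rewritable.*

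*Proof.* Let $w$ be such a word. Let $D$ be a simple path from $c$ to $d$, labelled by a descendant of $w$, with $\mathsf{node}$ on all terms. Rule (R1) undoes productions, so $D\vdash w(c,d)$.

Suppose that $w(X,Y)$ is bounded. For a sufficiently long descendant, (F2) gives $D'\subseteq D$ that entails $w(c,d)$ although $c$ and $d$ lie in different components of $D'$.

In a derivation from $D'$, let $S$ consist of the grounded terms whose stems begin in the component of $c$. By induction on the steps, no term of $S$ is wild and no binary atom leads from $S$ to its complement. Since $d\notin S$, this is a contradiction. $\Box$

**Lemma 5.** *If no word in $\Gamma^*\Phi$ starts an infinite $R$-rewriting sequence, then $\Sigma_R$ is first-order rewritable.*

*Proof.* Fix a nonempty derivation from $D$ and a match of a query $q$ in its result.

*Classification.* An operator atom leaving a grounded term is *given* if it lies in $D$, *proper* if it is first added by (R1), and *free* if it is first added by (R4). For a free atom $f(u,v)$, the first application of (R4) to $f$ and $u$ used a given or proper atom $f(u,w)$ with $w$ wild. Call that atom the *licence* of $f(u,v)$.

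In order of addition, classify these atoms as *clean* or *dirty*. Given atoms are clean and free atoms are dirty. A proper atom is clean if its body path consists of letter atoms and clean atoms, and dirty otherwise. By induction, clean atoms have grounded targets. So the body path of a dirty proper atom stays among grounded terms until its first dirty atom.

*Unfolding.* Let $f(u,v)$ leave a grounded term. Start with the stem of $u$ followed by this atom. Repeatedly treat the first operator atom of the path as follows:

- If it is given, delete it and everything before it.
- If it is free, replace it by its licence and delete everything after it.
- If it is proper, it is preceded by the letter atom created with it. Replace these two atoms by their body path.

The path always starts at a term of $D$. Its label changes only by productions and by deletions at the ends. A move of the second kind is followed by a move of another kind, and a move of the first kind shortens the path. By the hypothesis and König's lemma, the number of moves is bounded in terms of the length of $u$.

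At each stage, *visit* the first operator atom and everything before it. If there is no operator atom, visit the whole path. Choose a monotone function $g$, with $g(n)>n$, that bounds the number of visited atoms when $u$ has length at most $n$.

By induction, unfolding a clean atom meets no free atom and produces a letter path to its target. Hence the visited set contains:

- the stem of the source of each of its atoms, and also of the target for letter atoms and clean atoms;
- the licence of each of its free atoms;
- the body path of each of its proper atoms, up to and including the first dirty atom if there is one.

In particular, a clean atom leads from length at most $n$ to length at most $g(n)$.

*A threshold.* Let $q$ have $m$ variables. One of the first $m+1$ numbers $0,g(0),g(g(0)),\dots$, say $K$, is such that no grounded matched term has length in $(K,g(K)]$. Call a term *short* if it is grounded and has length at most $K$.

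Let $V$ consist of the stems of the short matched terms, together with the visited sets of all matched operator atoms leaving short terms. Its size is bounded in terms of $q$.

*Rebuilding.* The database contains a $\mathsf{node}$ atom, since some step applies to it. Use (R3) to create a term $\omega$.

We now process $V$ in order of addition. We define an image $\pi(u)$ for the terms on its stems, fixing the terms of $D$, and maintain two properties:

- $\pi$ preserves the letter atoms and clean atoms of $V$, as well as $\mathsf{node}$;
- for every dirty $f(u,v)\in V$, there is an atom $f(\pi(u),w)$ with $w$ wild.

Consider a created term $z$ on a stem in $V$. If $V$ contains no proper atom leaving $z$, create $\pi(z)$ by (R2). If it contains a clean one, apply (R1) to the image of the original body.

If it contains a dirty proper atom $f(z,v)$, follow the image of the body path to its first dirty atom. Go from there to $\omega$ by (R4), and complete the path with loops at $\omega$. Then (R1) creates $\pi(z)$ with $f(\pi(z),\omega)$.

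A free atom needs no new step. If its licence is dirty, the second property already holds. If its licence is clean, the target of the licence is grounded and wild, so it is a wild term of $D$.

*The new match.* Send each short matched term $u$ to $\pi(u)$, and every other matched term to $\omega$. Unary atoms are preserved. By the choice of $K$, the ends of a letter atom are either both short or both sent to $\omega$. Likewise, a clean atom with a short source has a short target.

Every other operator atom of the match has a target satisfying $\mathsf{node}$. The image of its source has an edge with the same operator to a wild term. One application of (R4) therefore supplies its image.

The new match fixes the terms of $D$, and the number of steps is bounded in terms of $q$. $\Box$

*Proof of Theorem 5.* It is $\Pi^0_2$-complete to decide whether a deterministic Turing machine halts from every configuration with finitely many nonblank cells (Herman 1971; see also Endrullis et al. 2011).

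Given such a machine, take as letters its tape symbols $b$, its states $p$, a padding symbol $\diamond$ and a left marker $\triangleright$. Take as operators the copies $\bar b,\bar p,\bar\diamond$ and a right marker $\triangleleft$. A state letter scans the symbol to its right, and a state operator scans the symbol to its left.

For a transition that reads $b$ in state $p$, writes $c$ and enters state $r$, include
$$p\,\bar b\Rightarrow\kappa\qquad\text{and}\qquad b\,\bar p\Rightarrow\kappa,$$
where $\kappa=c\diamond r$ for a right move and $\kappa=\bar r\,\bar\diamond\,\bar c$ for a left move. With $0$ denoting the blank, also include, for every state $p$,
$$p\,\bar\diamond\Rightarrow{\diamond}\,p,\qquad {\diamond}\,\bar p\Rightarrow\bar p\,\bar\diamond,\qquad p\,{\triangleleft}\Rightarrow p\,\bar 0\,{\triangleleft},\qquad {\triangleright}\,\bar p\Rightarrow{\triangleright}\,0\,\bar p.$$

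An infinite computation gives an infinite rewriting sequence from the encoding ${\triangleright}\,u\,p\,\bar v\,{\triangleleft}$ of its first configuration. Each machine step adds a padding symbol, so Lemma 4 applies.

Conversely, a word in $\Gamma^*\Phi$ stays in $\Gamma^*\Phi^*$ under rewriting. After the first production, each production involves the state symbol written by the preceding one. Rewriting stops if this symbol faces another state or an unmarked end of the word. Only finitely many padding and marker moves can occur consecutively.

Thus an infinite rewriting sequence, with padding ignored, describes an infinite computation from a finite configuration. If the machine halts from all such configurations, Lemma 5 applies.

So $\Sigma_R$ is rewritable iff the machine halts from all finite configurations. The predicates of $\Sigma_R$ have arity at most two, and its heads have at most three variables. Hence $\Sigma_R^+$ is a single-head set of arity at most three. By Theorem 2, it is rewritable iff $\Sigma_R$ is. $\Box$

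**Corollary 6.** *Even for single-head TGDs of arity at most three:*

1. *No algorithm assigns to every $\Sigma$ a finite set of CQs whose rewritability implies that of $\Sigma$. In particular, atomic queries do not suffice.*
2. *No recursively enumerable class of first-order rewritable sets contains all first-order rewritable sets up to logical equivalence.*

*Proof.* Rewritability of a single query and logical equivalence are both semi-decidable. So either possibility would make first-order rewritability semi-decidable, contrary to Theorem 5. $\Box$

Item 2 complements the theorem of Zhang et al. (2020) that there is no universal first-order rewritable ontology language. Their diagonalisation ranges over abstract ontologies, whereas item 2 concerns finite sets of TGDs.

## 7 Concluding Remarks

First-order rewritability can be established by following the ancestry of one rule application at a time. The bound must cover arbitrarily large finite parts of that ancestry, including the equalities between ancestors. In the standard normal form, these equalities can all be expressed by cycles through one variable, and Theorem 3 shows that the cycles cannot be omitted.

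Our counterexample concerns the implication from BDTDP to BDDP. It does not decide whether the loop restricted classes themselves are rewritable. We also leave open whether a treewidth bound computable from $\Sigma$ suffices when the test queries may not use the auxiliary predicates.
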